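\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dice}{\textsc{Dice}}
\newcommand{\slice}{\textsc{Slice}}

\title{Learning Gaussian Graphical Models from Partial Samples:\\ A Sharp Threshold at Twice the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many variables of a sparse Gaussian graphical model must be seen together in order to detect its weak edges at the optimal rate? Misra, Vuffray and Lokhov showed that a graph with $p$ nodes, degree $d$ and normalized edge strengths at least $\kappa$ can be recovered whatever the condition number. Their algorithm \dice\ handles $2d+1$ variables at a time and uses order $\kappa^{-2}$ samples. Their algorithm \slice\ handles $d+1$ at a time and has a guarantee of order $\kappa^{-4}$. We show that the fourth power is an information-theoretic barrier. Suppose that $d\ge3$ and that each sample reveals at most $k$ coordinates, which may be chosen adaptively. Then the optimal number of samples has order $\kappa^{-4}$ throughout the range $d+1\le k\le 2d-1$, and it drops to $\kappa^{-2}$ exactly at $k=2d$. Degree two is exceptional: there, triples give $\kappa^{-3}$. For $d\ge3$ and any exchangeable pattern of entries missing completely at random, we find the minimax sample complexity up to factors depending only on $d$. It is $\log p/(\pi_{d+1}\kappa^4+\pi_{2d}\kappa^2)$, where $\pi_m$ is the probability that $m$ given coordinates are all observed. The lower bound uses secret sharing to hide a dense precision matrix inside a graph of degree three.
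\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) is a centered normal distribution on $\R^p$ with covariance $\Sigma$ and precision matrix $\Theta=\Sigma^{-1}$. Its graph $\G$ joins $i\ne j$ when $\Theta_{ij}\ne0$. The \emph{strength} of this edge is $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$. Let $\M(p,d,\kappa)$ be the class of models in which all degrees are at most $d$ and all edges have strength at least $\kappa$. Nothing is assumed about the eigenvalues of $\Theta$.

Misra, Vuffray and Lokhov \cite{MVL} proved that $\G$ can be recovered uniformly over this class. Their algorithm \dice\ needs $O(d\kappa^{-2}\log p)$ samples, which for fixed $d$ matches the lower bound of \cite{WWR}. For their faster algorithm \slice\ they obtained the bound $O(d\kappa^{-4}\log p)$. The fourth power is not a price of speed, since Kelner, Koehler, Meka and Moitra \cite{KKMM} later achieved the sample complexity of \dice\ in the running time of \slice. The two algorithms also differ in a second resource. Each regression in \slice\ involves $d+1$ variables, whereas each test in \dice\ involves $2d+1$. We ask what the extra variables are worth.

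To make the question precise, suppose that each independent sample $X$ is seen only on a \emph{window} $O\subseteq[p]$, so that the observation is $(O,X_O)$. We consider two settings.
\begin{itemize}
\item \emph{Bounded windows.} The learner chooses each window, possibly at random and using past observations, subject to $|O|\le k$. Let $n_k$ be the least number of samples that allows recovery of $\G$ with probability at least $3/4$ for every model in $\M(p,d,\kappa)$.
\item \emph{Missing entries.} The windows are i.i.d., independent of the samples, and their law is invariant under permutations of $[p]$. Put $\pi_m=\prob([m]\subseteq O)$. Let $n^*$ be the least number of samples that allows recovery with probability at least $1-\delta$ for every model in $\M(p,d,\kappa)$.
\end{itemize}

Both settings have been studied under further assumptions on the model. The usual approach to missing entries estimates $\Sigma$ one pair at a time and passes the result to an $\ell_1$-penalized method \cite{LW,KX,ZA}. Only pairs need to be observed together, but the guarantees depend on eigenvalue or incoherence parameters. Graph quilting \cite{VDA} treats pairs that are never observed together. Windows chosen by the learner appear in \cite{DSBP}, under strong faithfulness or Lasso-type conditions, and windows of bounded size in \cite{Das}. The lower bounds of \cite{SC} for such learners count scalar observations and have order $\kappa^{-2}$. For Ising models, \cite{JSVLM} asks which order of moments permits efficient computation; the obstruction we find is statistical. We know of no earlier lower bound for $\M(p,d,\kappa)$, in either setting, that grows faster than $\kappa^{-2}$ where recovery is possible.

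A small example shows that the window size can change the exponent of $\kappa$. Consider the four-cycles with quadratic forms
\begin{equation}\label{eq:cycle}
\begin{aligned}
&(x_1-x_2)^2+(x_3-x_4)^2+t(x_2-x_3)^2+t(x_4-x_1)^2,\\
&(x_1-x_2)^2+(x_3-x_4)^2+t(x_2-x_4)^2+t(x_3-x_1)^2,
\end{aligned}
\end{equation}
made positive definite by a vanishing multiple of the identity. Their weak edges have strength about $t$, and their Kullback--Leibler divergence has order $t^2$. On any three coordinates the divergence is only $O(t^3)$, although three coordinates cover a vertex and all of its neighbors.

In this paper we determine the exponent for every degree and every window size. For $d\ge3$, the exponent $4$ of \slice\ is optimal for windows of size $d+1$, and it remains optimal up to size $2d-1$. At size $2d$, one less than \dice\ uses, it falls to $2$. For missing entries and $d\ge3$ we prove
\begin{equation}\label{eq:rate}
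n^*\asymp_d\frac{\log(p/\delta)}{\pi_{d+1}\kappa^4+\pi_{2d}\kappa^2}.
\end{equation}
The upper bounds are short and adapt known ideas. The main work is a pair of models with different graphs whose marginals are arbitrarily close on every $d$ coordinates, and within $O(\kappa^2)$ on every $2d-1$ coordinates.

Section~\ref{sec:alg} presents the estimators. Section~\ref{sec:opt} states the main theorems and describes the hard pair. The proofs are in Section~\ref{sec:proofs}, and open questions in Section~\ref{sec:concl}. Degree two is treated in Appendix~\ref{app:two}, and the technical lemmas in Appendix~\ref{app:lemmas}.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_0$ for the number of nonzero entries. Quadratic forms are identified with symmetric matrices, and $M^+$ is the pseudoinverse of $M$. The positive constants $c_d,C_d$ depend only on $d$ and may change between statements.

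\section{Reconstruction from windows of size $d+1$ and $2d$}\label{sec:alg}

For $S\subseteq[p]$, let $\Psi^S=(\Sigma_{SS})^{-1}$ be the precision matrix of $X_S$. Let $\hat\Psi^S$ be the inverse of the empirical second moment matrix of $X_S$, computed from the samples whose window contains $S$. If a required inverse does not exist, the output is arbitrary. The algorithm has an accuracy parameter $\epsilon$ and two phases.

\subsection{Phase 1: Finding admissible sets}

As in \cite{MVL}, estimate $\Theta_{ii}$ by best subset regression:
\[
\hat\theta_i=\max\{\hat\Psi^S_{ii}: i\in S,\ |S|=d+1\}.
\]
Call a set $S\ni i$ of size $d+1$ \emph{admissible for $i$} if $\hat\Psi^S_{ii}\ge(1-2\epsilon)\hat\theta_i$. Such a set predicts $X_i$ almost as well as the true neighborhood $B_i$ does.

\subsection{Phase 2: Deciding the edges}

We use one of two rules.
\begin{itemize}
\item \emph{Narrow rule}, with $\epsilon=\kappa^2/5$. Declare $j\ne i$ a neighbor of $i$ if it lies in every set admissible for $i$.
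\item \emph{Wide rule}, with $\epsilon=\kappa/12$. For each pair $i,j$, choose sets $S_i$ and $S_j$ that are admissible for $i$ and $j$ respectively and that each contain both $i$ and $j$. If this is impossible, declare a non-edge. Otherwise declare an edge exactly when
\[
\big|\hat\Psi^{S_i\cup S_j}_{ij}\big|>\tfrac{\kappa}{2}\sqrt{\hat\theta_i\hat\theta_j}.
\]
\end{itemize}
The narrow rule is a variant of \slice. In the wide rule $|S_i\cup S_j|\le2d$, because the two sets share $i$ and $j$. Either set may miss weak neighbors, but the resulting bias is a product of two errors and is therefore small. This is the principle behind double selection \cite{BCH} and entrywise inference for precision matrices \cite{RSZZ}. Either rule inverts $O(p^{d+1})$ matrices of size at most $2d$.

\subsection{Sample complexity of the two rules}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $d\ge1$ and $p\ge2d+1$. Put $(k,\epsilon)=(d+1,\kappa^2/5)$ for the narrow rule and $(k,\epsilon)=(2d,\kappa/12)$ for the wide rule. With missing entries, the rule recovers the graph of any model in $\M(p,d,\kappa)$ with probability at least $1-\delta$ whenever
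\begin{equation}\label{eq:n}
n\ge\frac{144}{\pi_k\epsilon^2}\log\frac{3p^k}{\delta}.
\end{equation}
\end{theorem}

\section{Optimality: the threshold at $2d$}\label{sec:opt}

\subsection{Main results}

\begin{theorem}[Bounded windows]\label{thm:window}
For every $d\ge1$ there is $p_0(d)=O(d^6)$ such that the following holds for fixed $p\ge p_0(d)$ and $k\le p$, as $\kappa\to0$. If $k\le d$ then $n_k=\infty$. Otherwise
\[
n_k\asymp
\begin{cases}
\kappa^{-4}& \text{if } d\ge3 \text{ and } d+1\le k\le 2d-1,\\
\kappa^{-3}& \text{if } d=2 \text{ and } k=3,\\
\kappa^{-2}& \text{if } k\ge2d.
\end{cases}
\]
\end{theorem}

\begin{theorem}[Missing entries]\label{thm:missing}
Let $d\ge3$, $p\ge p_0(d)$, $0<\kappa\le1/2$ and $0<\delta\le1/4$. For every permutation-invariant law of the windows, \eqref{eq:rate} holds with constants depending only on $d$.
\end{theorem}

For example, if entries are retained independently with probability $\rho$, then
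\[
n^*\asymp_d\min\{\rho^{-(d+1)}\kappa^{-4},\ \rho^{-2d}\kappa^{-2}\}\,\log(p/\delta).
\]
The narrow rule is optimal when $\rho^{d-1}\le\kappa^2$, and the wide rule is optimal otherwise.

The hard instance is built in two steps. The first produces two dense singular matrices whose difference is sparse. The second replaces their common dense part by a sparse network that tells the observer very little.

\subsection{Step 1: A dense pair with a sparse difference}\label{sec:core}

Let $d\ge3$ and $r=d-1$. Fix an orthogonal $r\times r$ matrix $U$ all of whose minors are nonzero. Such a matrix exists because $SO(r)$ is a connected analytic manifold and each minor is nonzero at some signed permutation matrix in $SO(r)$. Put
\[
H=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad W=[2r]\times[2r].
\]
View $x\in\R^W$ as a $2r\times2r$ matrix and define $Ax=Hx$ and $A'x=xH$. These are commuting symmetric involutions of $\R^W$ with zero diagonals. Their graphs are $r$-regular and edge-disjoint.

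Split $W$ into two \emph{sides}: $W_0$ consists of the two diagonal $r\times r$ blocks and $W_1$ of the two off-diagonal blocks. Write $x=x_0+x_1$ accordingly. Both $A$ and $A'$ exchange the sides. The orthogonal projectors
\[
P=\tfrac12(I-AA'),\qquad P^\perp=\tfrac12(I+AA')
\]
preserve them. Their ranges are $\cC=\{x:HxH=-x\}$ and $\cC^\perp=\{x:HxH=x\}$. For $0<t\le1/2$ set
\begin{equation}\label{eq:Gamma}
\Gamma=P-tAP^\perp=P-\tfrac t2(A+A').
\end{equation}
The dense pair is
\begin{equation}\label{eq:T}
T=\Gamma+tA=(I+tA)P,\qquad T'=\Gamma+tA'=(I-tA)P.
\end{equation}
Both matrices are positive semidefinite with kernel $\cC^\perp$. If they are read as precision matrices, a statistic $w^\top X$ has finite variance only for $w\in\cC$, and its two variances differ by about $2t\,w^\top Aw$. To see a difference of order $t$, an observer must therefore form a vector $w\in\cC$ with substantial weight on both sides. The next proposition says that this takes $2d$ observations of a certain kind.

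\begin{proposition}[Few probes see only one side]\label{prop:core}
There is $K=K(d)\ge1$ such that the following holds for $t\le1/(2K)$. Call a vector a \emph{probe at $j\in W$} if it equals $e_j$, or $(\Gamma-\nu I)e_j$ for some $\nu\ge4K$. Let $w\in\cC$ be a linear combination of $k$ probes.
\begin{itemize}
\item[(a)] If $k\le2d-1$, then $\min(\|w_0\|,\|w_1\|)\le6K^2t\|w\|$.
\item[(b)] If $k\le d$, then $w=0$.
\end{itemize}
\end{proposition}

\subsection{Step 2: Hiding the dense part in a graph of degree three}

We realize $\Gamma$ as a Schur complement of a sparse matrix. The new variables can also be observed, so we must ensure that each is worth at most one probe. For this we split the computation into additive shares, as in the private circuits of Ishai, Sahai and Wagner \cite{ISW}. Directions of infinite variance play the role of random masks. The statement holds for a general matrix $\Gamma$.

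\begin{proposition}[Hiding a dense form]\label{prop:hide}
Let $W$ be a finite set, $k\ge1$, $L=(2k+2)|W|$ and $D\ge2L+2$. Let $\Gamma$ be a symmetric matrix on $W$ with $\|\Gamma\|\le1$. Suppose that the nonzero entries of $Q=(DI-\Gamma)^{-1}$ have magnitude at least $\tau\in(0,1]$. Then there is a quadratic form $\cH(\omega)$ in $O(L^2)$ variables, which include $x=\omega_W$, with the following properties.
\begin{itemize}
\item[(a)] The vertices of $W$ have degree one and are pairwise nonadjacent. All other degrees are at most three. Nonzero off-diagonal entries have magnitude at least $\tau$, and all entries are bounded in terms of $L$ and $D$.
\item[(b)] The form $\cN(\omega)=\cH(\omega)-x^\top\Gamma x$ is positive semidefinite.
\item[(c)] For every set $S$ of at most $k$ vertices there is a linear map $\iota:\R^W\to\ker\cN$ with $\iota(x)_W=x$ and the following property. For each $v\in S$ there are $j\in W$ and $\nu\ge D-2L$ such that the functional $x\mapsto\iota(x)_v$ is a multiple of $x_j$ or of $(\Gamma x)_j-\nu x_j$.
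\end{itemize}
\end{proposition}

The hard pair will be $\cH+t\,x^\top Ax$ and $\cH+t\,x^\top A'x$.

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use a standard concentration bound, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Accuracy on all small sets]\label{lem:conc}
Let $p\ge2$, $1\le k\le p$ and $\epsilon\le1/2$, and assume \eqref{eq:n}. With probability at least $1-\delta$, every nonempty $S$ with $|S|\le k$ satisfies $(1-\epsilon)\Psi^S\preceq\hat\Psi^S\preceq(1+\epsilon)\Psi^S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The rules are invariant under rescaling of coordinates, so assume $\Theta_{ii}=1$ for all $i$. By the Schur complement formula,
\[
E^S:=\Theta_{SS}-\Psi^S=\Theta_{SS^c}(\Theta_{S^cS^c})^{-1}\Theta_{S^cS}\succeq0 .
\]
Since $1/\Psi^S_{ii}$ is the conditional variance of $X_i$ given $X_{S\setminus i}$, the entry $E^S_{ii}$ does not increase as $S$ grows. It vanishes if $B_i\subseteq S$. If $S$ misses a neighbor $j$, comparison with $[p]\setminus\{j\}$ gives $E^S_{ii}\ge\Theta_{ij}^2\ge\kappa^2$.

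Work on the event of Lemma~\ref{lem:conc}. Every entry of $\hat\Psi^S-\Psi^S$ then has magnitude at most $\epsilon$, and $|\hat\theta_i-1|\le\epsilon$. Every set of size $d+1$ containing $B_i\cup\{i\}$ is admissible for $i$, because $1-\epsilon\ge(1-2\epsilon)(1+\epsilon)$. Conversely, an admissible set has $\Psi^S_{ii}\ge(1-2\epsilon)(1-\epsilon)-\epsilon$, and hence $E^S_{ii}\le4\epsilon$.

\emph{Narrow rule.} Since $4\epsilon<\kappa^2$, every admissible set contains $B_i$. Since $p\ge d+2$, every non-neighbor is avoided by some admissible set.

\emph{Wide rule.} If $ij$ is an edge, then $S_i$ and $S_j$ exist. Whenever they exist, their union $S$ has $E^S_{ii},E^S_{jj}\le4\epsilon$, so $|E^S_{ij}|\le4\epsilon$ by positive semidefiniteness. Thus $|\hat\Psi^S_{ij}-\Theta_{ij}|\le5\epsilon=10\kappa/24$. The threshold lies in $[11\kappa/24,13\kappa/24]$, so the decision is correct.
\end{proof}

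\subsection{Proof of Theorems~\ref{thm:window} and~\ref{thm:missing}}

A \emph{$(d,\kappa)$-pair} of size $N$ consists of positive semidefinite $N\times N$ matrices $M,M'$ with the same kernel and different graphs, in which all degrees are at most $d$ and all edge strengths exceed $\kappa$. For small $\zeta>0$, both $M+\zeta I$ and $M'+\zeta I$ belong to $\M(N,d,\kappa)$. Define
\[
\gamma_k=\sup\left\{\frac{|u^\top(M'^+-M^+)u|}{u^\top M^+u}:\ 0\ne u\perp\ker M,\ \|u\|_0\le k\right\},
\]
with $\sup\emptyset=0$. We will use the formula
\begin{equation}\label{eq:var}
u^\top M^+u=\sup_\omega\,(2u^\top\omega-\omega^\top M\omega)\qquad(u\perp\ker M).
\end{equation}
Let $\KL_\zeta(S)$ be the divergence of the marginal on $S$ of the model $M'+\zeta I$ from that of $M+\zeta I$.

\begin{lemma}[Singular limit]\label{lem:KL}
If $|S|\le k$ and $\gamma_k<2/3$, then $\limsup_{\zeta\to0}\KL_\zeta(S)\le|S|\gamma_k^2/2$.
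\end{lemma}

The triangle example of \cite{MVL} extends to a simple \emph{clique pair} of size $d+1$, for any $d\ge1$ and $\kappa\le1/2$. With $t=5\kappa/4$ and $s=\omega_1+\dots+\omega_d$, take the forms
\[
\omega_0^2+s^2\qquad\text{and}\qquad(\omega_0^2+s^2+2t\omega_0s)/(1-t^2).
\]
A vector orthogonal to the kernel has the form $u^\top\omega=a\omega_0+bs$. The two values of \eqref{eq:var} are $a^2+b^2$ and $a^2+b^2-2tab$. If $\|u\|_0\le d$ then $ab=0$. Hence $\gamma_d=0$, and $\gamma_k=t\le5/8$ for $k>d$. This pair gives only the usual exponent $2$. The exponent $4$ comes from the next proposition.

\begin{proposition}[The hard pair]\label{prop:pair}
For $d\ge3$ and $0<\kappa\le1/2$ there is a $(d,\kappa)$-pair of size $N=O(d^6)$ with
\[
\gamma_d=0,\qquad\gamma_{2d-1}\le C_d\kappa^2,\qquad\gamma_N\le\min(C_d\kappa,\,5/8).
\]
\end{proposition}

We deduce the two theorems from it before giving its proof. Take $p_0(d)$ to be an upper bound for $2d+1$ and for the sizes of the pairs used.

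\begin{proof}[Proof of Theorem~\ref{thm:missing}]
The upper bound follows from Theorem~\ref{thm:upper} by using the better rule.

For the lower bound, take the pair of Proposition~\ref{prop:pair} and form $q=\lfloor p/N\rfloor$ disjoint blocks of $N$ vertices. Leave the remaining vertices isolated. In model $0$ every block has precision matrix $M+\zeta I$. Model $b\in[q]$ is the same except that block $b$ has $M'+\zeta I$. The $q+1$ graphs are distinct. Let $\prob_b$ be the law of the data under model $b$.

Suppose that an estimator has error probability at most $\delta$ on the whole class. The events $Z_b$ that it outputs graph $b$ are disjoint. So some $b\ge1$ has $\prob_0(Z_b)\le\delta/q$, while $\prob_b(Z_b)\ge3/4$. By data processing,
\begin{equation}\label{eq:test}
\KL(\prob_b\|\prob_0)\ge\tfrac34\log(q/\delta)-\log2\ge\tfrac14\log(q/\delta).
\end{equation}
The left side equals $n\,\mathbb E\,\KL_\zeta(S)$, where $S$ is the part of a window that lies in the block. The law of $S$ is the same for every block, and $\prob(|S|\ge m)\le\binom Nm\pi_m$. Let $\zeta\to0$. By Lemma~\ref{lem:KL}, sets of size at most $d$ contribute nothing, and
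\[
\tfrac14\log(q/\delta)\le\frac{nN}{2}\left[\binom N{d+1}\pi_{d+1}\gamma_{2d-1}^2+\binom N{2d}\pi_{2d}\gamma_N^2\right]\le C_d\,n\,(\pi_{d+1}\kappa^4+\pi_{2d}\kappa^2).
\]
Finally, $p\le2Nq$ and $q/\delta\ge4$ give $\log(q/\delta)\ge c_d\log(p/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
For the upper bounds, choose uniformly random windows of size $k$ and apply Theorem~\ref{thm:upper}. For $(d,k)=(2,3)$ apply Proposition~\ref{prop:two}(b) in Appendix~\ref{app:two} instead.

For the lower bounds, use \eqref{eq:test} with a single block and $\delta=1/4$. For an adaptive learner, the chain rule bounds its left side by $n\max_{|S|\le k}\KL_\zeta(S)$. Hence every pair with $\gamma_k<2/3$ forces $nk\gamma_k^2\ge\log2$. The clique pair gives $n_k=\infty$ for $k\le d$, and $n_k\gtrsim\kappa^{-2}$ for all $k$. Proposition~\ref{prop:pair} gives $n_k\ge c_d\kappa^{-4}$ for $d\ge3$ and $k\le2d-1$. Proposition~\ref{prop:two}(a) gives $n_3\gtrsim\kappa^{-3}$ for $d=2$.
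\end{proof}

\subsection{Proof of Proposition~\ref{prop:pair}}

When $\kappa$ exceeds a positive constant depending on $d$, the clique pair has the required properties. So we may assume that $\kappa$ is small.

\paragraph{Construction.}
Let $t\le1/(2K)$. Apply Proposition~\ref{prop:hide} to the matrix \eqref{eq:Gamma}, which has norm $1$, with $k=2d-1$ and $D=2L+4K$. Put $q_1=1/(D-1)$ and $q_2=D/(D^2-t^2)$. Inverting separately on $\cC$ and $\cC^\perp$ gives
\[
Q=\frac{P}{D-1}+\frac{(DI-tA)P^\perp}{D^2-t^2}
=\frac{q_1+q_2}2I-\frac{q_1-q_2}2AA'-\frac{t\,(A+A')}{2(D^2-t^2)}.
\]
The matrices $I,A,A',AA'$ have disjoint supports because $H$ has zero diagonal. Also $q_1-q_2\ge1/(D^2-1)$. We may therefore take $\tau$ to be $t$ times a positive constant depending only on $d$. Define
\begin{align*}
\omega^\top M\omega&=\cH(\omega)+t\,x^\top Ax=x^\top Tx+\cN(\omega),\\
\omega^\top M'\omega&=\cH(\omega)+t\,x^\top A'x=x^\top T'x+\cN(\omega).
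\end{align*}
Both are positive semidefinite with kernel $\{\omega\in\ker\cN:x\in\cC^\perp\}$, and their graphs differ on $W$. The vertices of $W$ have degree $r+1=d$, and the others have degree at most $3\le d$. All edge strengths are at least $c_dt$. Choosing $t=2\kappa/c_d$ yields a $(d,\kappa)$-pair. Since $L=16dr^2$, its size is $O(d^6)$.

\paragraph{Comparing variances.}
Let $0\ne u\perp\ker M$. Take $\iota$ from Proposition~\ref{prop:hide}(c), with $S$ the support of $u$ if $\|u\|_0\le2d-1$, and with $S=\emptyset$ otherwise. Put $w=\iota^\top u$. Then $w\in\cC$, because $\iota(\cC^\perp)\subseteq\ker M$.

Every $\omega$ is uniquely $\iota(x)+y$ with $y_W=0$, and then $\cN(\omega)=\cN(y)$. So \eqref{eq:var} splits:
\[
u^\top M^+u=w^\top T^+w+\xi,\qquad u^\top M'^+u=w^\top T'^+w+\xi,
\]
with the same $\xi=\sup_y(2u^\top y-\cN(y))\ge0$. By \eqref{eq:T}, $T^+=(I-tA)P/(1-t^2)$ and $T'^+=(I+tA)P/(1-t^2)$. If $w=0$, the two values agree. Otherwise
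\begin{equation}\label{eq:ratio}
\frac{|u^\top(M'^+-M^+)u|}{u^\top M^+u}\le\frac{2t\,|w^\top Aw|}{(1-t)\|w\|^2}\le\frac{8t\,\|w_0\|\,\|w_1\|}{\|w\|^2}.
\end{equation}
This gives $\gamma_N\le4t$. If $\|u\|_0\le2d-1$, then by Proposition~\ref{prop:hide}(c) the vector $w$ is a linear combination of at most $\|u\|_0$ probes. Proposition~\ref{prop:core} and \eqref{eq:ratio} now give $\gamma_{2d-1}\le48K^2t^2$ and $\gamma_d=0$. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

We need two uncertainty principles, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Support bounds]\label{lem:support}
In the setting of Section~\ref{sec:core}:
\begin{itemize}
\item[(a)] If $f$ and $g$ are supported on opposite sides, $\|f\|_0+\|g\|_0\le r$ and $f-Ag\in\cC$, then $f=g=0$.
\item[(b)] Every nonzero vector of $\cC$ or of $\cC^\perp$ has at least $2r$ nonzero entries.
\end{itemize}
\end{lemma}

There are finitely many supports, and an injective linear map is bounded below. Hence there is $K\ge1$, independent of $t$, such that
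\begin{align}
\|f\|+\|g\|&\le K\|P^\perp(f-Ag)\|&&\text{for $f,g$ on opposite sides, }\|f\|_0+\|g\|_0\le r,\label{eq:K1}\\
\|f\|&\le K\min(\|Pf\|,\|P^\perp f\|)&&\text{for }\|f\|_0<2r.\label{eq:K2}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $J$ be the set of indices that carry at least one of the $k$ probes, and $J^*\subseteq J$ the set of those that carry at least two. Then $|J|+|J^*|\le k$. Subscripts $0,1$ denote intersections with the sides.

Collecting terms gives $w=f+\Gamma g$ with $f,g$ supported on $J$. Write $g=g^*+g^\circ$, where $g^*$ is the part on $J^*$. An index with a single probe has $(f_j,g_j)$ proportional to $(1,0)$ or $(-\nu,1)$. Therefore
\begin{equation}\label{eq:single}
|g^\circ_j|\le|f_j|/(4K)\qquad\text{for all }j.
\end{equation}
By \eqref{eq:Gamma} and $P^\perp w=0$, for each side $s\in\{0,1\}$ we have
\begin{equation}\label{eq:sides}
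w_s=f_s+Pg_s-tAP^\perp g_{1-s},\qquad P^\perp(f_s-tAg_{1-s})=0.
\end{equation}

(a) The numbers $|J_0|+|J_1^*|$ and $|J_1|+|J_0^*|$ sum to at most $2r+1$. The argument is symmetric in the sides, so assume $|J_0|+|J_1^*|\le r$. Then \eqref{eq:K1}, \eqref{eq:sides} and \eqref{eq:single} give
\[
\|f_0\|+t\|g_1^*\|\le K\|P^\perp(f_0-tAg_1^*)\|\le Kt\|g_1^\circ\|\le t\|f_1\|/4 .
\]
In particular,
\begin{equation}\label{eq:small}
\|f_0\|\le t\|f_1\|/4,\qquad\|g_1\|\le\|f_1\|/2 .
\end{equation}

\emph{Case 1: $|J_1|<2r$.} By \eqref{eq:K2} and \eqref{eq:sides}, $\|f_1\|\le Kt\|g_0\|$. Also $\|Pg_0\|\ge\|g_0\|/K$, since $|J_0|\le r$. Substituting in \eqref{eq:sides} and using \eqref{eq:small},
\[
\|w_1\|\le\tfrac32\|f_1\|+t\|g_0\|\le3Kt\|g_0\|,\qquad
\|w_0\|\ge\frac{\|g_0\|}{K}-t\|f_1\|\ge\frac{\|g_0\|}{2K}.
\]
So $\|w_1\|\le6K^2t\|w_0\|$.

\emph{Case 2: $|J_1|\ge2r$.} Now $|J_0|+|J_0^*|\le1$, so $J_0^*$ is empty and $\|g_0\|\le\|f_0\|$. Hence
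\[
\|w_0\|\le2\|f_0\|+t\|g_1\|\le t\|f_1\|,\qquad
\|w_1\|\ge\tfrac12\|f_1\|-t\|g_0\|\ge\tfrac14\|f_1\|.
\]
So $\|w_0\|\le4t\|w_1\|$.

(b) Here $k\le r+1<2r$, so we are in Case 1. If $J_0^*$ is empty, then
\[
\|f_1\|\le Kt\|g_0\|\le Kt\|f_0\|\le Kt^2\|f_1\|/4 .
\]
If $J_0^*$ is nonempty, then so is $J_0$, and $|J_1|+|J_0^*|\le r$. Then \eqref{eq:small} also holds with the sides exchanged, and $\|f_1\|\le t^2\|f_1\|/16$. In both situations $f_1=0$ and $\|g_0\|\le\|f_0\|$. Now \eqref{eq:small} gives $f=g=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hide}}

Let $m=2k+1$. Introduce parameters $h=(h^1,\dots,h^m)\in(\R^W)^m$, called \emph{shares}, and put $\bar h=\sum_sh^s$. Every vertex $v$ will receive a \emph{label} $\lambda_v(h)$, which is a linear functional of $h$. The kernel of $\cN$ will be
\[
\cZ=\{(\lambda_v(h))_v:\ h\in(\R^W)^m\}.
\]

\paragraph{Labels.}
Order the $L$ elements of $([m]\times W)\sqcup W$ by listing the pairs $(s,j)$ lexicographically and then the elements of $W$. Identify them with $1,\dots,L$. Put
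\[
\ell_{(s,j)}=h^s_j,\qquad\ell_j=(Q\bar h)_j\quad(j\in W).
\]
Define a symmetric $L\times L$ matrix $F$ by $F_{(s,i),(s',j)}=Q_{ij}$ and $F_{(s,j),j}=F_{j,(s,j)}=-1$, with all other entries zero. Its entries have magnitude at most $1$. Consider the partial row sums
\[
\sigma_{\alpha\beta}=\sum_{\beta'\le\beta}F_{\alpha\beta'}\ell_{\beta'},\qquad\sigma_{\alpha0}=0 .
\]
The full sums are $\sigma_{\alpha L}=0$ when $\alpha$ is a pair, and $\sigma_{jL}=-\bar h_j$ for $j\in W$.

\paragraph{A sparse form with the correct gradient.}
For $\alpha\in[L]$, create variables $a_{\alpha1},\dots,a_{\alpha,L+1}$, all with label $\ell_\alpha$. Create also $b_{\alpha1},\dots,b_{\alpha L}$, where $b_{\alpha\beta}$ has label $\sigma_{\alpha\beta}+2\beta\ell_\alpha$. For $j\in W$ identify $a_{j,L+1}$ with $x_j$. Thus $x=Q\bar h$ on $\cZ$. Let
\[
\cF=\sum_{\alpha,\beta\in[L]}\Big[F_{\alpha\beta}a_{\alpha\beta}a_{\beta\alpha}+2a_{\alpha\beta}^2+2b_{\alpha\beta}(a_{\alpha,\beta+1}-a_{\alpha\beta})\Big]-2L\sum_{\alpha\in[L]}a_{\alpha,L+1}^2+D\|x\|^2 .
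\]
With the convention $b_{\alpha0}=0$, at a point of $\cZ$ and for $\beta\le L$ we have
\begin{align*}
\tfrac12\,\partial\cF/\partial b_{\alpha\beta}&=a_{\alpha,\beta+1}-a_{\alpha\beta}=0,\\
\tfrac12\,\partial\cF/\partial a_{\alpha\beta}&=F_{\alpha\beta}\ell_\beta+2\ell_\alpha+b_{\alpha,\beta-1}-b_{\alpha\beta}=0,\\
\tfrac12\,\partial\cF/\partial a_{\alpha,L+1}&=\sigma_{\alpha L}=0\qquad(\alpha\text{ a pair}),\\
\tfrac12\,\partial\cF/\partial x_j&=-\bar h_j+Dx_j=(\Gamma x)_j .
\end{align*}
So the matrix of $\cF_0=\cF-x^\top\Gamma x$ annihilates $\cZ$.

Call the variables $x_j$ and $a_{\alpha\beta}$ with $\beta\le L$ \emph{free}, and the other variables of $\cF$ \emph{tied}. In $\cF$, each $x_j$ has the single neighbor $b_{jL}$, the other free variables have degree at most three, and the tied variables have degree at most two. If $\omega$ is supported on the free variables, then $|F_{\alpha\beta}|\le1$ and $D-2L-\|\Gamma\|\ge1$ give
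\begin{equation}\label{eq:free}
\cF_0(\omega)\ge\|\omega\|^2 .
\end{equation}

\paragraph{A circuit for the tied variables.}
Starting from the inputs $h^s_j$ and from $0$, we can compute all the functionals $\sigma_{\alpha\beta}$ and $\sigma_{\alpha\beta}+2\beta\ell_\alpha$ by $2L^2$ instructions of the form $\lambda=\lambda'+c\lambda''$. First compute the $\sigma_{\alpha\beta}$ in which $\beta$ is a pair. These include every $\ell_j$: take $\alpha=(1,j)$ and let $\beta$ be the last pair. Then compute the remaining $\sigma_{\alpha\beta}$, and finally add the terms $2\beta\ell_\alpha$. Each coefficient $c$ is zero or satisfies $\tau\le|c|\le2L$.

We turn this program into a sum of squares $\cP$.
\begin{enumerate}
\item For each input, for $0$, and for the result of each instruction, create a path of new variables with that label. Add the squared difference of each two consecutive variables. On the path for $0$, also add the square of the first variable.
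\item For each instruction, create variables $y,y',y''$ with labels $\lambda,\lambda',\lambda''$, and add $(y-y'-cy'')^2$.
\item Join each variable from item 2, and each tied variable, to a variable on the path for its label by adding their squared difference. Make the paths just long enough for these attachment points to be distinct.
\end{enumerate}
This uses $O(L^2)$ variables. The form $\cP$ vanishes on $\cZ$ and involves no free variable. Set $\cH=\cF+R\cP$, with $R\ge1$ chosen below in terms of $L$ and $D$.

\paragraph{Proof of (a).}
New variables have degree at most three, and each tied variable gains one neighbor. No edge occurs in two squares, or in both $\cP$ and $\cF$. Hence every nonzero off-diagonal entry has magnitude $|F_{\alpha\beta}|$, $1$, $R$ or $R|c|$. Each of these is at least $\tau$. All entries are bounded in terms of $L$, $D$ and $R$.

\paragraph{Proof of (b).}
Given $\omega$, read off $h$ from the first variables of the input paths. Write
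\[
\omega=(\lambda_v(h))_v+z+e,
\]
where $z$ is supported on the free variables and $e$ on the rest. Then $\cP(\omega)=\cP(e)$. Each linear form squared in $\cP$ has magnitude at most $\sqrt{\cP(e)}$ at $e$, and $e$ vanishes at the start of each input path. Induction along the program gives $\|e\|^2\le C_1\cP(e)$, with $C_1$ depending only on $L$. By \eqref{eq:free}, and because $\cF_0$ annihilates $\cZ$,
\[
\cF_0(\omega)=\cF_0(z+e)\ge\tfrac12\|z\|^2-C_2\|e\|^2,
\]
with $C_2$ depending only on $L$ and $D$. For $R\ge C_1(C_2+1)$ we obtain $\cN(\omega)\ge\frac12\|z\|^2+\|e\|^2$. So $\cN$ is positive semidefinite with kernel $\cZ$.

\paragraph{Proof of (c).}
Every label is $0$, $\ell_\alpha$, $\sigma_{\alpha\beta}$ or $\sigma_{\alpha\beta}+2\beta\ell_\alpha$. Fix such an expression for each $v\in S$. Say that $v$ \emph{touches} share $s$ if its index $\alpha$ or $\beta$ lies in $\{s\}\times W$. A vertex touches at most two shares and $m>2k$, so some share $s$ is touched by no vertex of $S$. Let $\iota(x)$ be the point of $\cZ$ with $h^s=Q^{-1}x$ and all other shares zero. At this point $\ell_j=x_j$, so $\iota(x)_W=x$.

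Consider a vertex of $S$. Since $s$ is untouched, its partial sum, if it has one, runs over all of $\{s\}\times W$ or over none of it.
\begin{itemize}
\item Suppose that $\alpha=(s',j)$. Then $s'\ne s$, so $\ell_\alpha=0$. In row $\alpha$, the indices $\{s\}\times W$ contribute $(Qh^s)_j=x_j$ in total, the index $j$ contributes $-x_j$, and all others contribute zero. The label is a multiple of $x_j$.
\item Suppose that $\alpha=j\in W$. Then $\sigma_{j\beta}$ is either $0$ or $-h^s_j=(\Gamma x)_j-Dx_j$. The label is a multiple of $x_j$, or it equals $(\Gamma x)_j-\nu x_j$ with $\nu\in\{D,D-2\beta\}$.
\end{itemize}
This proves (c). \qed

\section{Conclusions}\label{sec:concl}

Without a bound on the condition number, the cost of detecting weak edges depends sharply on how many variables are seen together. For $d\ge3$ only two window sizes matter, $d+1$ and $2d$, and they give exactly the exponents in the guarantees for \slice\ and \dice. An experiment that can record $2d-1$ variables at once gains nothing in the exponent over one that can record $d+1$. Our lower bound concerns partial samples. It does not say that \slice\ needs order $\kappa^{-4}$ complete samples, where the errors on different subsets are correlated.

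Several questions remain. The constant in the lower bound depends on $d$ through a generic orthogonal matrix and is not explicit. The hard pair has $O(d^6)$ vertices, and we do not know the smallest size at which the threshold appears. We also let the condition number tend to infinity. It would be useful to know how the rate moves from that of the pairwise methods to \eqref{eq:rate} as a bound on the condition number is relaxed.

\appendix

\section{Degree two}\label{app:two}

\begin{proposition}[Triples in degree two]\label{prop:two}
Let $d=2$ and $\kappa\le1/4$.
\begin{itemize}
\item[(a)] With $t=2\kappa$, the forms \eqref{eq:cycle} are a $(2,\kappa)$-pair with $\gamma_3\le t^{3/2}$.
\item[(b)] With missing entries and $p\ge3$, $n^*\le C\log(p/\delta)/(\pi_3\kappa^3)$ for an absolute constant $C$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Both kernels consist of the constant vectors, and the edge strengths $1/(1+t)$ and $t/(1+t)$ exceed $\kappa$. The vectors
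\[
\tfrac12(1,1,-1,-1),\qquad\tfrac12(1,-1,-1,1),\qquad\tfrac12(1,-1,1,-1)
\]
are eigenvectors of both forms. The eigenvalues are $2t,\,2,\,2+2t$ for the first and $2t,\,2+2t,\,2$ for the second. Let $u$ have coefficients $a_1,a_2,a_3$ in this basis, and put $b=(a_2^2+a_3^2)^{1/2}$. If $u$ has a zero entry, then $|a_1|=|a_2\pm a_3|$ for one choice of sign. Hence
\[
|u^\top(M'^+-M^+)u|=\frac{t\,|a_2^2-a_3^2|}{2(1+t)}\le\frac{t|a_1|b}{1+t},\qquad
u^\top M^+u\ge\frac{a_1^2}{2t}+\frac{b^2}{2(1+t)}\ge\frac{|a_1|b}{\sqrt{t(1+t)}} .
\]

(b) Put $\epsilon=\kappa^{3/2}/14$ and apply Lemma~\ref{lem:conc} with $k=3$ and accuracy $\epsilon/3$. Output the graph of any model in $\M(p,2,\kappa)$ that satisfies the inequalities of the lemma for the observed $\hat\Psi^S$. Two such models $\Theta,\Theta'$ obey
\[
(1+\epsilon)^{-1}\Psi^S\preceq\Psi'^S\preceq(1+\epsilon)\Psi^S\qquad(|S|\le3).
\]
We show that their graphs $\G,\G'$ coincide. By symmetry it suffices to show that each edge $ij$ of $\G$ lies in $\G'$.

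Put $\Xi=\Sigma'-\Sigma$, $\Delta=\Theta'-\Theta$, $s_{ij}=\sqrt{\Theta_{ii}\Theta_{jj}}$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. If $u$ and $v$ are supported on a common triple, then $|u^\top\Xi v|\le\epsilon\|u\|_\Sigma\|v\|_\Sigma$. Also $|\Psi'^S_{ij}-\Psi^S_{ij}|\le\epsilon s_{ij}$ for triples $S$. Since $\Theta_{ii}$ is the maximum of $\Psi^S_{ii}$ over triples, $|\Delta_{ii}|\le\epsilon\Theta_{ii}$. The identity
\[
\Theta\Xi\Theta=\Delta\Sigma'\Delta-\Delta
\]
now shows that the positive semidefinite matrix $\Delta\Sigma'\Delta$ has diagonal entries at most $2\epsilon\Theta_{ii}$. Therefore
\begin{equation}\label{eq:two}
|\Delta_{ij}|\le|(\Theta\Xi\Theta)_{ij}|+2\epsilon s_{ij}.
\end{equation}
Call a cycle \emph{frustrated} if the product of $-\Theta_{ab}$ over its edges $ab$ is negative.

\emph{Case 1: the component of $ij$ is not a frustrated cycle.} After changing signs of coordinates in both models, the block $\Theta_Z$ of this component has nonpositive off-diagonal entries. Its inverse is then entrywise nonnegative. Rescaling by the positive vector $\Theta_Z^{-1}\mathbf1$ brings the block to the form
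\[
\sum_{ab}c_{ab}(x_a-x_b)^2+\sum_a\mu_ax_a^2
\]
with positive coefficients. It follows that $\|e_a-e_b\|_\Sigma\le c_{ab}^{-1/2}$ on edges, and $\|e_a\|_\Sigma\le\mu_a^{-1/2}$.

Let $h$ and $l$ be the other neighbors of $i$ and $j$; omit the corresponding terms if they do not exist. Then
\[
\Theta e_i=c_{ih}(e_i-e_h)+c_{ij}(e_i-e_j)+\mu_ie_i,
\]
and each term has $\Sigma$-norm at most $\sqrt{\Theta_{ii}}$. The same holds for $j$. Of the nine products in $(\Theta\Xi\Theta)_{ij}$, eight involve at most three vertices, and each of those is at most $\epsilon s_{ij}$ in magnitude. For the ninth, name the endpoints so that $\Theta_{jj}\le\Theta_{ii}$. Then $c_{ij}\ge\kappa\Theta_{jj}\ge\kappa c_{jl}$. Splitting $e_j-e_l=(e_j-e_i)+(e_i-e_l)$ gives
\[
c_{ih}c_{jl}\,|(e_i-e_h)^\top\Xi(e_j-e_l)|\le\epsilon\,c_{ih}^{1/2}c_{jl}\big(2c_{ij}^{-1/2}+c_{jl}^{-1/2}\big)\le3\epsilon\kappa^{-1/2}s_{ij}.
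\]
By \eqref{eq:two}, $|\Delta_{ij}|\le13\epsilon\kappa^{-1/2}s_{ij}<\kappa s_{ij}$. So $\Theta'_{ij}\ne0$.

\emph{Case 2: the component is a frustrated cycle $Z$.} We start with an observation valid for either graph. Let $ab$ be an edge, and let $z$ be a third vertex of its component, or any third vertex if the component has none. The edge is the only $a$--$b$ path avoiding $z$. So the $ab$ entry of the marginal precision matrix on $\{a,b,z\}$ equals that of the full precision matrix. Since $\epsilon<\kappa$, the corresponding marginal entry of the other model is nonzero and has the same sign. In particular the other graph has an $a$--$b$ path avoiding $z$. Thus the components of $\G$ and $\G'$ have the same vertex sets.

Let $a,b$ be nonadjacent on $Z$, and let $z$ be an interior vertex of one arc between them. Then $-\Psi^{\{a,b,z\}}_{ab}$ equals the product of the negated entries along the other arc, divided by the positive determinant of the block of $\Theta$ on that arc's interior. Because $Z$ is frustrated, this takes both signs as $z$ varies. By the observation, $ab$ is not an edge of $\G'$. So the component of $\G'$ is a subgraph of $Z$. It contains an $i$--$j$ path avoiding a third vertex of $Z$, and this path must be the edge $ij$.
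\end{proof}

\section{Proof of technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the following bound \cite[Theorem II.13]{DS}. For $m\ge s$ and $z\ge0$, all singular values of an $m\times s$ standard Gaussian matrix lie within $\sqrt s+z$ of $\sqrt m$ with probability at least $1-2e^{-z^2/2}$.

Put $z^2=2\log(3p^k/\delta)\ge k$ and fix $S$. The number $m$ of windows containing $S$ is binomial with mean at least $n\pi_k$. By Chernoff's bound, $m\ge n\pi_k/2\ge36z^2/\epsilon^2$ except with probability $e^{-n\pi_k/8}\le\delta/(3p^k)$. Condition on the windows and whiten these $m$ samples. Except with probability $2\delta/(3p^k)$, their singular values divided by $\sqrt m$ lie within $2z/\sqrt m\le\epsilon/3$ of $1$. For $\epsilon\le1/2$ we have $(1\pm\epsilon/3)^{-2}\in[1-\epsilon,1+\epsilon]$. A union bound over at most $p^k$ sets finishes the proof.
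\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:KL}]
Let $\Pi$ be the projector onto the common kernel. The two covariance matrices are
\[
\Sigma_\zeta=\zeta^{-1}\Pi+M^++o(1),\qquad\Sigma'_\zeta=\zeta^{-1}\Pi+M'^++o(1).
\]
Take $\zeta\to0$ along a sequence, with unit vectors $u_\zeta$ supported on $S$ that converge to some $u$. Consider the ratio
\[
|u_\zeta^\top(\Sigma'_\zeta-\Sigma_\zeta)u_\zeta|\,/\,u_\zeta^\top\Sigma_\zeta u_\zeta .
\]
Its numerator tends to $|u^\top(M'^+-M^+)u|$. If $\Pi u\ne0$, the denominator diverges. Otherwise its lower limit is at least $u^\top M^+u>0$. By compactness, all eigenvalues $1+z_i$ of $(\Sigma_\zeta)_{SS}^{-1}(\Sigma'_\zeta)_{SS}$ satisfy $|z_i|\le\gamma_k+o(1)$. The divergence equals $\frac12\sum_i(z_i-\log(1+z_i))$, and $z-\log(1+z)\le z^2$ for $z\ge-2/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
If $y\ne0$ has $s$ nonzero entries, then $Uy$ has at most $s-1$ zeros, since otherwise an $s\times s$ minor of $U$ would vanish. The same holds for $U^\top$. Thus
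\begin{equation}\label{eq:mds}
\|y\|_0+\|Uy\|_0\ge r+1,\qquad\|y\|_0+\|U^\top y\|_0\ge r+1 .
\end{equation}

(a) Let $\Pi=(I+H)/2$, so that $\Pi H=H\Pi=\Pi$. Its kernel consists of the vectors $(-Uy,y)$. By \eqref{eq:mds}, any $r$ columns of $\Pi$ are linearly independent. Every $x\in\cC$ satisfies $\Pi x\Pi=\Pi HxH\Pi=-\Pi x\Pi$, so $\Pi x\Pi=0$. Taking $x=f-Hg$ gives $\Pi(f-g)\Pi=0$. The matrix $f-g$ has at most $r$ nonzero rows and at most $r$ nonzero columns, so it is zero. As $f$ and $g$ have disjoint supports, both vanish.

(b) If $HxH=\pm x\ne0$, then two distinct $r\times r$ blocks of $x$ have the form $Y\ne0$ and $Y'=\pm U_1YU_2$, with $U_1,U_2\in\{U,U^\top\}$. Let $\varrho$ be their common rank. Let $a,a'$ be their numbers of nonzero rows, and $b,b'$ their numbers of nonzero columns.

The space of vectors $(y,U_1y)$, with $y$ in the column space of $Y$, has dimension $\varrho$ and is supported on $a+a'$ coordinates. It contains a nonzero vector that vanishes on $\varrho-1$ of these coordinates. So \eqref{eq:mds} gives $a+a'\ge r+\varrho$. This is the usual bound on generalized Hamming weights of a maximum distance separable code \cite{Wei}. Likewise $b+b'\ge r+\varrho$.

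The nonzero entries of $Y$ are the edges of a bipartite graph on its $a+b$ nonzero rows and columns. Each component contributes at least one to the rank, so there are at most $\varrho$ components. Hence $\|Y\|_0\ge a+b-\varrho$, and similarly $\|Y'\|_0\ge a'+b'-\varrho$. Adding gives $\|x\|_0\ge2r$.
\end{proof}

\end{document}
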